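# On the stationary points of the generalized Fischer–Burmeister merit function for monotone second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Fischer–Burmeister merit function with exponent $p>1$ turns a second-order cone complementarity problem into an unconstrained minimization problem. We study when, for monotone problems, it has stationary points that are not solutions. Such points never accumulate at a strictly complementary solution if and only if $p\le 3$. They never accumulate at a solution whose complementary pair is nonzero in every cone if and only if $3/2\le p\le 1+\sqrt3$. Outside these ranges, even strict local minimizers can accumulate at the solution of a strictly convex program. We also prove that every stationary point of every monotone problem is a solution when $|p-2|<\delta$, where $\delta>0$ is absolute but not explicit. This global property fails outside $[3/2,1+\sqrt3]$, and we leave it undecided on the rest of that interval.

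## 1. Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_\ell}$ and $\mathcal K^{k}=\{(x^0,x')\in\mathbb R\times\mathbb R^{k-1}: x^0\ge\|x'\|\}$. We write $F_i,G_i$ for the blocks of $F,G$. For $p>1$, the generalized Fischer–Burmeister (FB) functions are
$$\phi_p(x,y)=(|x|^p+|y|^p)^{1/p}-x-y,\qquad \psi_p=\tfrac12\|\phi_p\|^2,$$
where powers act on the spectral values $x^0\pm\|x'\|$ of each block. The solutions of (1) are the zeros of $\Psi_p(\zeta)=\psi_p(F(\zeta),G(\zeta))$; see [8].

A descent method applied to $\Psi_p$ only finds stationary points, so one needs to know that these solve (1). We call a stationary point *spurious* if it does not. We call (1) *monotone* if it satisfies the column monotonicity condition of Chen and Tseng [3]: for every $\zeta$,
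$$\nabla F(\zeta)a+\nabla G(\zeta)b=0\quad\Longrightarrow\quad\langle a,b\rangle\le0. \tag{2}$$
Here $\nabla F$ is the transposed Jacobian. Condition (2) holds when $F$ is the identity and $G$ is monotone. It also holds for the reformulation of convex cone programs used in [3, 8].

For $p=2$, monotone problems have no spurious stationary points. This was proved for the orthant in [4], for semidefinite and second-order cones in [9] and [3], and for all symmetric cones in [7]. On the orthant it holds for every $p>1$ [2]. Pan, Kum, Lim and Chen [8] studied $\psi_p$ on second-order cones, proved its differentiability for $1<p<4$, and used it to solve convex programs. The stationary point conditions of $\Psi_p$ head their list of open topics. We know of no published answer for $p\ne2$.

The contributions of this paper concern monotone SOCCPs with some $n_i\ge3$.

1. Strictly complementary solutions are never limits of spurious stationary points if and only if $1<p\le3$ (Theorem 5.1(a)).
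2. Solutions with $F_i+G_i\neq0$ in every block are never such limits if and only if $3/2\le p\le1+\sqrt3$ (Theorem 5.1(b)).
3. There is $\delta>0$, independent of $\mathcal K$, $F$ and $G$, such that spurious stationary points do not exist at all when $|p-2|<\delta$. For $p\notin[3/2,1+\sqrt3]$, they exist already for a strictly feasible linear cone program (Theorem 6.1).

We also give an explicit global condition for $1<p\le2$ (Proposition 6.1). We do not determine the exact range of $p$ in item 3.

As in [3, 4], the key quantity is
$$I_p(x,y)=\langle\nabla_x\psi_p(x,y),\nabla_y\psi_p(x,y)\rangle .$$
Indeed, by (2), every stationary point satisfies
$$\textstyle\sum_i I_p(F_i(\zeta),G_i(\zeta))\le0. \tag{3}$$
The proofs that $I_2\ge0$ use identities special to the square. We instead expand $I_p$ near the complementarity set, uniformly in the relative sizes of all small parameters. Near a degenerate pair, the expansion has three nonnegative terms and two indefinite ones. The latter produce the thresholds $3/2$ and $1+\sqrt3$.

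Throughout, $r=p-1$, $q=p/r$, $g(\tau)=|\tau|^p$, and $g[\cdot,\ldots,\cdot]$ denotes a divided difference. Asymptotic statements refer to sequences, usually with the index suppressed, along which **$p$ is constant or tends to $2$**. We write $\alpha\lesssim\beta$ for $\alpha=O(\beta)$, $\alpha\asymp\beta$ if this holds in both directions, and $\alpha\sim\beta$ for $\alpha=(1+o(1))\beta$.

## 2. Preliminaries

Consider one cone, and put
$$X=|x|^p,\quad Y=|y|^p,\quad w=X+Y,\quad z=w^{1/p},\quad \phi=z-x-y.$$
Let $D_x$ be the derivative of $x\mapsto|x|^p$, which is self-adjoint. Set $a=-\nabla_x\psi_p$ and $b=-\nabla_y\psi_p$, so that $I_p=\langle a,b\rangle$. If $w$ is interior to the cone, then $\psi_p$ is $C^1$ near $(x,y)$ for every $p>1$, and the chain rule gives
$$u=D_z^{-1}\phi,\qquad a=\phi-D_xu=(D_z-D_x)u,\qquad b=\phi-D_yu. \tag{4}$$
We use two published facts about these functions.

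- If $1<p<4$, then $\psi_p$ is differentiable everywhere. Its gradient vanishes at the origin. If $w$ is a nonzero boundary point, then $a=(1-g'(x^0)/g'(z^0))\phi$ and $b=(1-g'(y^0)/g'(z^0))\phi$ [8, Proposition 3.1].
- $I_2(x,y)>0$ whenever $\phi_2(x,y)\ne0$ [3].

In dimension at least three, an orthogonal change of the coordinates $x'$ moves any two vectors into $\mathbb R^3\times\{0\}$. By the formulas above, $a$ and $b$ can then be computed in $\mathbb R^3$. The map
$$(\xi_0,\xi_1,\xi_2)\mapsto\begin{pmatrix}\xi_0+\xi_1&\xi_2\\ \xi_2&\xi_0-\xi_1\end{pmatrix}$$
identifies $\mathcal K^3$ with the positive semidefinite cone of order two. It respects spectral functions and doubles inner products. Cones of dimension one or two correspond to diagonal matrices. We may therefore study the sign of $I_p$ on real symmetric $2\times2$ matrices with the trace inner product.

In an eigenbasis of $x$, with eigenvalues $x_i$, one has $(D_xh)_{ij}=g[x_i,x_j]h_{ij}$ [1, Chapter V]. The sign of $I_p$ is unchanged by simultaneous orthogonal conjugation, by common positive scaling, and by exchanging $x$ and $y$. We write
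$$E_1=\operatorname{diag}(1,0),\qquad E_2=\operatorname{diag}(0,1),\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
If $w$ is singular, then $x$ and $y$ share a null vector and hence commute. Thus (4) applies to every noncommuting pair.

**Lemma 2.1.** *Let $1<p<4$, and let $x,y$ commute. Then $I_p(x,y)\ge0$, with equality only if $\phi=0$.*

*Proof.* In a common eigenbasis,
$$I_p=\sum_{z_i>0}\phi_i^2\Big(1-\frac{g'(x_i)}{g'(z_i)}\Big)\Big(1-\frac{g'(y_i)}{g'(z_i)}\Big).$$
Both brackets are nonnegative. The first vanishes only if $x_i=z_i$, which forces $y_i=0$ and $\phi_i=0$. The second is treated in the same way. □

Let $y$ have distinct eigenvalues $y_1,y_2$, with $t=|y_1|\ge|y_2|$ and eigenprojections $P_1,P_2$. Put
$$\theta_i=(P_i)_{22},\qquad d=y_{12},\qquad \mu=Y_{12},\qquad m=t^{p-2}d^2,$$
$$\beta=g[y_1,y_2],\qquad \gamma_i=g[y_i,y_1,y_2]\ \ (i=1,2),\qquad \gamma_0=g[y_1,y_1,y_2,y_2],$$
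and $\bar\gamma=\theta_1\gamma_1+\theta_2\gamma_2$. Then $\theta_1+\theta_2=1$, $d^2=\theta_1\theta_2(y_1-y_2)^2$ and $\mu=\beta d$.

**Lemma 2.2.** *With this notation,*
$$(D_yE_2)_{22}=\sum_{i,j}\theta_i\theta_jg[y_i,y_j],\qquad \|D_yE_2\|^2=\sum_{i,j}\theta_i\theta_jg[y_i,y_j]^2,$$
$$(D_yE_2)_{12}=d\bar\gamma,\qquad (D_yE_2)_{11}=d^2\gamma_0,\qquad (D_yS)_{12}=\beta+2d^2\gamma_0.$$
*The formulas for $E_1$ follow by exchanging the matrix indices and the weights $\theta_1,\theta_2$. Also $(D_yS)_{kk}=2(D_yE_k)_{12}$. Moreover, $\beta=O(t^{p-1})$, $\gamma_1,\gamma_2=O(t^{p-2})$, $\gamma_0=O(t^{p-3})$, and*
$$m\le4\min\{Y_{11},Y_{22}\},\qquad \mu^2\le Y_{11}Y_{22},\qquad |\mu d|\lesssim tm,\qquad \mu^2\lesssim t^pm. \tag{5}$$

*Proof.* The identities follow from
$$D_yh=\beta h+(y_1-y_2)\big(\gamma_1\langle P_1,h\rangle P_1-\gamma_2\langle P_2,h\rangle P_2\big).$$
For $y_1=\pm1$, the divided differences are continuous in $p$ and in $y_2\in[-1,1]$, because $g$ is $C^1$ and is smooth near $y_1$. Homogeneity gives their bounds. Finally, (5) follows from these bounds, $Y\succeq0$, $Y_{11}\ge\theta_2t^p$ and $Y_{22}\ge\theta_1t^p$. □

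Our counterexamples will have a common form. A sequence of noncommuting pairs $(x,y)$ is called *bad at* $\bar x\succeq0$ if, for some numbers $t\downarrow0$ and some $N$ with $\langle N,\bar x\rangle>0$,
$$x=\bar x+O(t),\qquad y/t\to N,\qquad I_p<0,\qquad \|a\|^2=o(|I_p|).$$

## 3. The sign of $I_p$ near strictly complementary pairs

Up to exchange, a strictly complementary pair has ranks $(2,0)$ or $(1,1)$. The first case needs two lemmas. For $x\succ0$, let $D_x^{(2)}$ be the second derivative of the $p$th power, and define
$$J_p(x,y)=\big\langle D_x^{-1}Y,\ D_x^{(2)}[y,D_x^{-1}y]\big\rangle .$$
For diagonal $x$ one has [1, Chapter V]
$$D_x^{(2)}[h,h']_{ik}=\sum_jg[x_i,x_j,x_k](h_{ij}h'_{jk}+h'_{ij}h_{jk}).$$
The associated trilinear form is therefore symmetric, and
$$J_p=\sum_{i,j,k}Y_{ik}\,y_{ij}y_{jk}M^j_{ik},\qquad M^j_{ik}=\frac{g[x_i,x_j,x_k]}{g[x_i,x_k]}\Big(\frac1{g[x_i,x_j]}+\frac1{g[x_j,x_k]}\Big)>0. \tag{6}$$

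**Lemma 3.1.** *Let $p\to\bar p$, $x\to\bar x\succ0$, $t\downarrow0$ and $y/t\to N$. Then $a=O(t^{p+1})$ and $t^{-p-2}I_p(x,y)\to J_{\bar p}(\bar x,N)$.*

*Proof.* We have $z=x+D_x^{-1}Y+O(t^{2p})$. Hence $\phi$ and $b$ both equal $-y+O(t^p)$, and $u=-D_x^{-1}y+O(t^p)$. By (4),
$$a=-D_x^{(2)}[D_x^{-1}Y,D_x^{-1}y]+o(t^{p+1}).$$
Take the inner product with $b$ and use the symmetry of the trilinear form. □

**Lemma 3.2.** *If $1<p\le3$, then $J_p(x,y)>0$ for all $x\succ0$ and $y\ne0$. If $p>3$, there are noncommuting $x\succ0$ and $y$ with $J_p(x,y)<0<\langle x,y\rangle$.*

*Proof.* By homogeneity, take $x=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon\le1$. Put $\alpha=g[1,\epsilon]$, $\alpha_1=g[1,1,\epsilon]$, $\alpha_2=g[1,\epsilon,\epsilon]$ and $c=p\epsilon^r$. Formula (6) becomes
$$
\begin{aligned}
J_p={}&Y_{11}(M^1_{11}y_{11}^2+M^2_{11}d^2)+Y_{22}(M^1_{22}d^2+M^2_{22}y_{22}^2)\\
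&+2\beta d^2(M^1_{12}y_{11}+M^2_{12}y_{22}),
\end{aligned}\tag{7}
$$
where
$$M^1_{11}=\frac1q,\qquad M^2_{22}=\frac{\epsilon^{-p}}q,\qquad M^2_{11}=\frac{2\alpha_1}{p\alpha},\qquad M^1_{22}=\frac{2\alpha_2}{c\alpha},$$
$$M^1_{12}=\frac{\alpha_1}\alpha\Big(\frac1p+\frac1\alpha\Big),\qquad M^2_{12}=\frac{\alpha_2}\alpha\Big(\frac1c+\frac1\alpha\Big).$$

Let $p\le3$. Since $J_p$ is even in $y$, we may assume $\operatorname{tr}y\ge0$, so that $\beta\ge0$. The first line of (7) is positive. It remains to treat the case where $\beta d\neq0$ and one diagonal entry of $y$ is negative.

*Case 1: $p\le2$.* Let $h=g[\cdot,x_j]$. Then
$$h(x_i)h(x_k)M^j_{ik}=\frac{h(x_i)^2-h(x_k)^2}{x_i^p-x_k^p},$$
with the usual limit at coinciding points. The function
$$h(\xi^{1/p})=p\int_0^1\big(\lambda\xi^{1/p}+(1-\lambda)x_j\big)^r\,d\lambda \tag{8}$$
maps the upper half-plane into the sector $0<\arg<\pi/q$. As $q\ge2$, its square is operator monotone by Löwner's theorem [1, Chapter V]. Hence $M^j\succeq0$. By the Schur product theorem, each $j$ contributes a nonnegative amount to (6). The index with $y_{jj}>0$ contributes a sum of positive terms.

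*Case 2: $2<p\le3$ and $y_{11}<0$.* Jensen's inequality gives
$$\alpha\ge p\Big(\frac{1+\epsilon}2\Big)^r\ge\sqrt{pc}.$$
Therefore
$$(1-\epsilon)\alpha^2(M^2_{12}-M^1_{12})=(p+c)\Big(\frac{\alpha^2}{pc}-1\Big)\ge0.$$
Thus $M^2_{12}\ge M^1_{12}$, also for $\epsilon=1$. Since $y_{22}\ge|y_{11}|$, the second line of (7) is nonnegative.

*Case 3: $2<p\le3$ and $y_{22}<0$.* Scale $y$ so that its eigenvalues are $1$ and $-\eta$, with $0<\eta<1$. The condition $y_{22}<0$ means $\rho:=\theta_1/\theta_2<\eta$. Consequently,
$$\frac{Y_{22}y_{11}}{\beta d^2}=\frac{(1+\eta^p/\rho)(1-\rho\eta)}{(1-\eta^p)(1+\eta)}\ge\frac{(1+\eta^r)(1-\eta)}{1-\eta^p}\ge\frac{1+\eta^2}{1+\eta+\eta^2}\ge\frac23 .$$
We use this, $Y_{11}Y_{22}\ge\beta^2d^2$, and the arithmetic–geometric mean inequality twice:
$$
\begin{aligned}
&Y_{11}M^1_{11}y_{11}^2+Y_{22}M^1_{22}d^2+Y_{22}M^2_{22}y_{22}^2\\
&\qquad\ge2\beta d^2y_{11}\sqrt{M^1_{11}M^1_{22}}+Y_{22}M^2_{22}y_{22}^2\\
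&\qquad\ge2\beta d^2|y_{22}|\Big(\tfrac43M^2_{22}\sqrt{M^1_{11}M^1_{22}}\Big)^{1/2}.
\end{aligned}
$$
It suffices to show that the last factor exceeds $M^2_{12}$. Euler's identity gives $\alpha_1+\epsilon\alpha_2=r\alpha$, and $\alpha_1\ge\alpha_2$ because $p\ge2$. Hence $qM^1_{22}\le2\epsilon^{-r}/(1+\epsilon)$. Also $c/\alpha\le2\epsilon/(1+\epsilon)\le1$ and $p\ge3r/2$. It follows that
$$\frac{(M^2_{12})^2}{M^2_{22}\sqrt{M^1_{11}M^1_{22}}}=\epsilon^p(qM^1_{22})^{3/2}\Big(\frac{1+c/\alpha}2\Big)^2\le\Big(\frac{1+3\epsilon}{(1+\epsilon)^2}\Big)^{3/2}\le\Big(\frac98\Big)^{3/2}<\frac43 .$$

Now let $p>3$. Take $y_{11}=1$, $d^2=\epsilon/(4r)$ and $y_{22}=-\epsilon/r$, and let $\epsilon\to0$. Then $Y_{11},\beta,\alpha,\alpha_2\to1$ and $Y_{22}\sim d^2$. By (7),
$$J_p=O(1)-\frac{1+o(1)}{8pr^2}\,\epsilon^{3-p}\to-\infty,$$
while $\langle x,y\rangle\to1$. □

**Proposition 3.1.**

(a) *Let $1<p\le3$. Along any sequence of noncommuting pairs tending to a strictly complementary pair, eventually $I_p>0$.*

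(b) *If $p>3$, there is a bad sequence at some $\bar x\succ0$.*

*Proof.* Lemmas 3.1 and 3.2 give (b), and they give (a) for limits of ranks $(2,0)$. It remains to consider a limit $(\xi E_1,\eta E_2)$ with $\xi,\eta>0$.

We may take $x$ diagonal and $y=R_\vartheta y^\circ R_\vartheta^T$, where $y^\circ$ is diagonal and $R_\vartheta$ is the rotation through $\vartheta\to0$, $\vartheta\ne0$. By (4), $I_p$ is smooth in $\vartheta$, and its $\vartheta$-derivatives are jointly continuous in $(p,x,y^\circ,\vartheta)$. It is even in $\vartheta$, by reflection. Hence
$$I_p=I_p|_{\vartheta=0}+(C+o(1))\vartheta^2,$$
where $C$ is computed at $x=\xi E_1$, $y^\circ=\eta E_2$ and the limiting exponent. The first term is nonnegative by Lemma 2.1.

To find $C$, put $\alpha=g[\xi,\eta]$. Strict convexity gives $\alpha>\max\{\xi^r,\eta^r\}$. Up to $O(\vartheta^2)$,
$$\phi=\pm\eta\vartheta(1-\eta^r/\alpha)S,\qquad a=(1-\xi^r/\alpha)\phi,\qquad b=(1-\eta^r/\alpha)\phi.$$
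Thus $C=2\eta^2(1-\xi^r/\alpha)(1-\eta^r/\alpha)^3>0$. □

## 4. The sign of $I_p$ near degenerate pairs

In this section, noncommuting pairs tend to a complementary pair of ranks $(1,0)$. After rotating and scaling, we have
$$z=\operatorname{diag}(1,s),\qquad 0<s\to0,\qquad x\to E_1,\qquad y\to0.$$
We use the notation of Lemma 2.2 for $y$. Note that $d\ne0$, since otherwise $Y$, $X$ and $x$ would be diagonal. No relation among $s$, $t$ and $d$ is assumed.

Let $x_1\to1$ and $\epsilon\to0$ be the eigenvalues of $x$, and define
$$A=1-\frac{g'(\epsilon)}{g'(s)},\qquad B=1-\frac{(D_yE_2)_{22}}{g'(s)},\qquad \sigma=\frac m{s^p},\qquad v=u_{22}=\frac{\phi_{22}}{ps^r}.$$
Since $X_{22}+Y_{22}=s^p$, Jensen's inequality gives
$$|x_{22}|\le s,\qquad |y_{22}|\le s,\qquad |\phi_{22}|\le3s. \tag{9}$$

**Lemma 4.1.** *We have $0<A,B\le2$, and*
$$As\asymp s-\epsilon,\qquad A\gtrsim Y_{22}/s^p,\qquad AB\gtrsim\sigma,\qquad \sigma/B\lesssim\min\{1,(t/s)^p\}.$$

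*Proof.* The least eigenvalue of $X$ is at most $X_{22}$, so
$$|1-A|^q=|\epsilon/s|^p\le1-Y_{22}/s^p. \tag{10}$$
Next, $g[y_i,y_j]$ is the average of $g'$ between $y_i$ and $y_j$. Jensen's inequality and the error formula for the trapezoidal rule give
$$
\begin{aligned}
s^p|1-B|^q&\le\sum_{i,j}\theta_i\theta_j\int_0^1g(\lambda y_i+(1-\lambda)y_j)\,d\lambda\\
&=Y_{22}-d^2\int_0^1\lambda(1-\lambda)g''(\lambda y_1+(1-\lambda)y_2)\,d\lambda\ \le\ Y_{22}-cm
\end{aligned}
$$
for a constant $c>0$. In the last step, the argument of $g''$ has modulus in $[t/2,t]$ when $\lambda\ge3/4$.

Since $1-|\tau|^q\le q(1-\tau)$, we obtain
$$qA\ge Y_{22}/s^p\ge\sigma/4,\qquad qB\ge1-Y_{22}/s^p+c\sigma.$$
Thus $A+B\gtrsim1$ and $\min\{A,B\}\gtrsim\sigma$, whence $AB\gtrsim\sigma$. If $t\le s/2$, then $B\gtrsim1$ and $\sigma\le(t/s)^p$. This gives the last assertion. Finally, $1-g'(\tau)/p\asymp1-\tau$ on $[-1,1]$, which gives $As\asymp s-\epsilon$. □

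Put $\Lambda=s-\epsilon+Y_{11}/q$ and $m^*=d^2(2\bar\gamma+y_{11}\gamma_0/p)=O(m)$. The three nonnegative terms of the expansion are
$$T_1=Y_{11}\phi_{11}^2/q,\qquad T_2=AB\phi_{22}^2,\qquad T_3=2\Lambda d^2.$$
Their sum $T$ is positive.

**Lemma 4.2.** *For every $p>1$,*
$$I_p=(1+o(1))T+C_1+C_2+O\big((t+As)m|v|\big), \tag{11}$$
*where*
$$C_1=A\phi_{22}\big(m^*+o(m)\big),\qquad C_2=-2\mu d\bar\gamma v^2+o(t^rmv^2).$$

*Proof.* By (5) and Lemma 4.1, $\mu^2$ is both $o(Y_{11})$ and $o(As^p)$. From $X=z^p-Y$ we get
$$1-x_1\sim Y_{11}/p,\qquad |\epsilon|^p=s^p-Y_{22}+O(\mu^2),$$
$$x_{12}\sim-\mu,\qquad x_{11}=x_1+O(\mu^2),\qquad x_{22}=\epsilon+O(\mu^2).$$
Therefore $\phi_{11}=pu_{11}=-y_{11}+O(t^p)$ and $\phi_{12}\sim u_{12}\sim-d$.

Apply Lemma 2.2 to $x$, whose weight $\theta_1$ is $O(\mu^2)$. The function $g[\cdot,\cdot]$ is $C^1$ near $(1,0)$, with gradient $(r,1)$ there. For $W=D_z-D_x$, it follows that
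$$(WE_1)_{11}\sim rY_{11},\qquad (WE_2)_{22}\sim ps^rA,\qquad (WS)_{12}\sim\Lambda,$$
$$(WE_1)_{12}=O(|\mu|),\qquad (WE_2)_{12}\sim\mu,\qquad (WE_2)_{11}=O(\mu^2).$$
We substitute these entries and those of $D_y$ into (4):
$$
\begin{aligned}
a_{11}&=(1+o(1))Y_{11}\phi_{11}/q+O(|\mu d|+\mu^2|v|),\\
b_{11}&=(1+o(1))\phi_{11}+O(m+m|v|/t),\\
a_{22}&=(1+o(1))A\phi_{22}+O(|\mu d|),\\
b_{22}&=B\phi_{22}+m^*+o(m),\\
a_{12}&=-(1+o(1))\Lambda d+(1+o(1))\mu v+O(|\mu\phi_{11}|),\\
b_{12}&=-(1+o(1))d-d\bar\gamma v.
\end{aligned}\tag{12}
$$
Now expand $I_p=a_{11}b_{11}+a_{22}b_{22}+2a_{12}b_{12}$. Apart from $(1+o(1))T$, $C_1$ and $C_2$, the products are of the following kinds.

- The terms $Y_{11}|\phi_{11}|m$ and $|\mu d|m$ are $O(t^rY_{11}d^2)=o(T_3)$.
- The term $|\mu d\phi_{11}|$ is at most $(Y_{11}\phi_{11}^2)^{1/2}(Y_{22}d^2)^{1/2}$. This is $o(T)$, since $Y_{22}\lesssim As^p=o(\Lambda)$.
- The term $\mu^2mv^2/t$ is $o(t^rmv^2)$ and is absorbed in $C_2$.
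- The term $\Lambda d^2|\bar\gamma v|$ is $O((t+As)m|v|)$.
- Since $|\phi_{22}|\lesssim|v|$, each remaining term is bounded by a constant times $|v|$ times one of $Y_{11}m$, $|\mu d|$ and $\mu^2$. By (5), it is $O(tm|v|)$.

This proves (11). □

We can now prove the central estimate.

**Proposition 4.1.** *Let $3/2\le p\le1+\sqrt3$. Along any sequence of noncommuting pairs tending to a complementary pair of ranks $(1,0)$, eventually $I_p>0$.*

*Proof.* It suffices to find, in every subsequence, a further subsequence on which $I_p>0$. We therefore pass to subsequences freely.

*Step 1: $tm|v|=o(T)$.* By Lemma 4.1,
$$tm|v|\asymp ts\sigma|\phi_{22}|\lesssim(t^2s^2\sigma)^{1/2}T_2^{1/2},\qquad T_3\gtrsim Asd^2\gtrsim Y_{22}\,s\sigma t^{2-p}.$$
So we need $t^2s^2\sigma=o(T)$. If $Y_{22}\gtrsim t^p$, this follows from $T_3\gtrsim t^2s\sigma$. Otherwise we may assume $Y_{22}=o(t^p)$. Then
$$\theta_1\to0,\qquad y_2=o(t),\qquad T_1\sim t^{p+2}/q. \tag{13}$$
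Using $Y_{22}\gtrsim\sigma s^p$, we get $T\ge\sqrt{T_1T_3}\gtrsim t^2\sigma s^{(p+1)/2}$. This suffices, because $p\le1+\sqrt3<3$.

*Step 2: the terms $Asm|v|$ and $C_1$.* Put
$$\Theta=\frac{m^2}{sBd^2}=\frac\sigma B\,t^{p-2}s^{p-1}.$$
Then $(Am\phi_{22})^2\lesssim\Theta T_2T_3$. Applying Lemma 4.1 separately for $t\le s$ and $t\ge s$, we find
$$\Theta\lesssim t^{2p-3},\qquad s^{4-2p}\Theta\lesssim\max\{s,t\}.$$
The second bound shows that $Asm|v|\asymp s^{2-p}Am|\phi_{22}|=o(T)$. The first shows that $C_1=o(T)$ unless $p=3/2$.

Let $p=3/2$. Suppose first that $\epsilon\le-cs$ for a constant $c>0$. By (9), $\phi_{22}\ge-x_{22}\gtrsim s$. Hence $|C_1|/T_2\lesssim m/(Bs)\lesssim s^r\to0$.

Otherwise we may assume $\epsilon\ge0$ or $\epsilon/s\to0$. In both cases $As\le(1+o(1))(s-\epsilon)$, so
$$T_2+T_3\ge2\sqrt{T_2T_3}\ge(\sqrt8-o(1))\,A|\phi_{22}d|\sqrt{sB}.$$
The Appendix gives $(m^*)^2\le C\,sBd^2$ with a constant $C<8$. Since $\Theta$ is bounded, we conclude that
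$$|C_1|\le\big(\sqrt{C/8}+o(1)\big)T.$$

*Step 3: the term $C_2$.* Put $\kappa=t^rs^{2-p}$. Then $|C_2|\lesssim t^rmv^2\asymp\kappa\sigma\phi_{22}^2$. If $\kappa\to0$, this is $o(T_2)$.

Assume instead that $\kappa$ is bounded away from zero. This forces $p>2$ and $s/t\to0$. Since $Y_{22}\le s^p$, (13) holds. By (9),
$$|C_2|\lesssim\kappa s^2=t^r(t^r/\kappa)^{(4-p)/(p-2)}.$$
The inequality $r(4-p)/(p-2)>3$ is equivalent to $p^2-2p-2<0$. Hence $C_2=o(T_1)$ unless $p=1+\sqrt3$.

Let $p=1+\sqrt3$, so that $\kappa^ps^2=t^{p+2}$. By (13), $|\beta|\sim t^r$, $\bar\gamma\sim t^{p-2}$ and $\theta_1t^p\sim m$. Therefore
$$|C_2|\le(2/p^2+o(1))\,\kappa\sigma\phi_{22}^2.$$
Moreover $(D_yE_2)_{22}=g'(y_2)+O(\theta_1t^r)$, and so
$$|1-B|^q=|y_2/s|^p+o(\sigma),\qquad Y_{22}/s^p=|y_2/s|^p+(1+o(1))\sigma.$$
In particular $\sigma\le1+o(1)$. Since $q\le2$, (10) gives
$$2AB\ge1-(1-A)^2-(1-B)^2\ge1-|1-A|^q-|1-B|^q\ge(1-o(1))\sigma.$$
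As $2/p^2<0.27$, eventually
$$|C_2|-0.9\,T_2\le(0.27\kappa-0.4)\,\sigma\phi_{22}^2.$$
The right side can be positive only if $\kappa\ge1$. In that case $\sigma\phi_{22}^2\le10s^2\le10t^{p+2}\kappa^{-2}$. Also $(0.27\kappa-0.4)\kappa^{-2}<0.046$ and $1/q>0.63$. Hence $|C_2|\le0.9\,T_2+0.8\,T_1$ eventually.

At most one of $C_1,C_2$ fails to be $o(T)$, and that one is bounded by a fixed fraction, less than one, of $T$. By (11), $I_p\gtrsim T>0$. □

The same expansion shows that both endpoints are sharp.

**Proposition 4.2.** *If $1<p<3/2$ or $p>1+\sqrt3$, there is a bad sequence at $E_1$.*

*Proof.* In each case we choose $y$ and $z=\operatorname{diag}(1,s)$, and set $x=(z^p-Y)^{1/p}$. For small $t$, we have $z^p-Y\succ0$ and $x=E_1+O(t)$.

*Case 1: $p<3/2$.* Let every entry of $y$ equal $t/2$, and let $s=\lambda t$. Locally uniformly in $\lambda>2^{-1/p}$,
$$\phi_{22}/t\to\lambda-(\lambda^p-\tfrac12)^{1/p}-\tfrac12.$$
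The limit is positive near $2^{-1/p}$ and negative for large $\lambda$. Fix $\eta>0$. For small $t$, we can therefore choose $\lambda$ in a fixed compact interval so that $\phi_{22}=-\eta t^p$.

Then $A\asymp1$, $v=O(t)$, and
$$m^*=c^*t^p,\qquad c^*=\frac{2p^2+p-2}{8p}>0.$$
The terms $T_1$, $T_3$, $C_2$ and the remainder in (11) are $O(t^3)=o(t^{2p})$. By (11) and (12),
$$I_p=A\eta\,(B\eta-c^*+o(1))\,t^{2p},\qquad \|a\|^2\sim A^2\eta^2t^{2p}.$$
For $\eta<c^*/4$, this gives $I_p<0$ and $\|a\|^2/|I_p|\lesssim\eta$. A diagonal sequence with $\eta\to0$ is bad.

*Case 2: $p>1+\sqrt3$.* Let $s=t^{(p+2)/2}$, and let $y$ have eigenvalues $t$ and $0$, with $\theta_1=\frac12(s/t)^p$. Then $y/t\to E_1$, $\sigma\to\frac12$ and $\phi_{22}\sim(1-2^{-1/p})s$. Also $d=o(s)$ and $m|v|\asymp s^2$.

Every term of (11) other than $C_2$ is thus $O(s^2)$. On the other hand,
$$-C_2\asymp\kappa s^2,\qquad \kappa=t^rs^{2-p}=t^{-(p^2-2p-2)/2}\to\infty.$$
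Hence $-I_p\asymp\kappa s^2$. By (12), $\|a\|^2\lesssim s^2+\mu^2v^2\lesssim(1+t\kappa)s^2=o(|I_p|)$. □

## 5. Stationary points of $\Psi_p$ near a solution

We first realize a bad sequence inside a single convex program.

**Lemma 5.1.** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and suppose there is a bad sequence at $\bar x$. Then there is a strictly convex $f\in C^2(\mathbb R^n)$ with $\nabla f(\bar x)=0$ and the following property. The function $\Psi_p(\zeta)=\psi_p(\zeta,\nabla f(\zeta))$ has strict local minimizers with positive values that converge to $\bar x$.*

*Proof.* Denote the sequence by $(x^k,y^k)$ and its scales by $t_k$. After small perturbations, no spectral value of $x^k$ or $y^k$ vanishes. Then $\psi_p$ is $C^\infty$ near each pair.

Since $\langle N,\bar x\rangle>0$, there is a symmetric $Q\succ0$ with $Q\bar x=N$. Put
$$f_0(\zeta)=\tfrac14\langle\zeta-\bar x,Q(\zeta-\bar x)\rangle^2.$$
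Define $\lambda_k$ by $\lambda_k^3\langle N,\bar x\rangle=t_k$, and multiply $(x^k,y^k)$ by $1+\lambda_k$. This preserves the sign of $I_p$ and the ratio $\|a\|^2/|I_p|$. Now
$$x^k-\bar x=\lambda_k(\bar x+o(1)),\qquad y^k-\nabla f_0(x^k)=o(\lambda_k^3).$$
Pass to a subsequence for which the balls $U_k$ of radius $\lambda_k\|\bar x\|/2$ about $x^k$ are disjoint. On $U_k$, the eigenvalues of $\nabla^2f_0$ are $\asymp\lambda_k^2$. For large $k$, we modify $f_0$ three times inside $U_k$. Write $h=\zeta-x^k$, and let $a,b$ be evaluated at $(x^k,y^k)$.

First, add $\langle y^k-\nabla f_0(x^k),h\rangle$, cut off at scale $\lambda_k$. The gradient at $x^k$ becomes $y^k$, and the Hessian changes by $o(\lambda_k^2)$. Let $H_k\succ0$ be the new Hessian at $x^k$.

Second, put
$$M_k=\frac{aa^T}{|\langle a,b\rangle|}+\lambda_k\Big(\mathrm{Id}-\frac{bb^T}{\|b\|^2}\Big).$$
Then $M_k\succ0$, $M_kb=-a$ and $M_k\to0$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Add
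$$\tfrac12\,\chi(\eta\log\|h\|)\,\langle h,(M_k-H_k)h\rangle.$$
For small $\eta>0$, the resulting Hessian on the support of this term is arbitrarily close to the segment $[H_k,M_k]$. It is therefore positive definite. Now $\nabla\Psi_p(x^k)=-a-M_kb=0$.

Third, add $-R\langle b,h\rangle\|h\|^2$, cut off at a scale $\rho$. Near $x^k$, this changes $\Psi_p$ by
$$R\big(\|b\|^2\|h\|^2+2\langle b,h\rangle^2\big)+O(\|h\|^3).$$
So $x^k$ is a strict local minimizer when $R$ is large. The Hessian of the objective changes by $O(R\rho)$, which is as small as we wish once $R$ is fixed.

The modifications for different $k$ have disjoint supports, and their $C^2$ norms tend to zero. Thus the resulting $f$ is $C^2$, with $\nabla f(\bar x)=0$ and $\nabla^2f\succ0$ away from $\bar x$. Finally, $\Psi_p(x^k)>0$ because $I_p(x^k,y^k)\ne0$. □

**Theorem 5.1.** *Let $\mathcal K$ have a block of dimension at least three, and let $p>1$. Consider the following conditions on a solution $\zeta^*$ of* (1), *imposed for every $i$ with $n_i\ge3$:*
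$$\text{(S)}\quad F_i(\zeta^*)+G_i(\zeta^*)\in\operatorname{int}\mathcal K^{n_i},\qquad\qquad \text{(N)}\quad F_i(\zeta^*)+G_i(\zeta^*)\neq0.$$

(a) *Every solution satisfying* (S), *of every monotone SOCCP on $\mathcal K$, has a neighborhood free of spurious stationary points of $\Psi_p$ if and only if $p\le3$.*

(b) *The same holds with* (N) *in place of* (S) *if and only if $3/2\le p\le1+\sqrt3$.*

*Outside the respective range, a counterexample exists with $F$ the identity and $G=\nabla f$, where $f$ is $C^2$ and strictly convex. Its unique solution is a limit of strict local minimizers of $\Psi_p$ that are not solutions.*

*Proof.* Let $p$ be in the stated range, and suppose that spurious stationary points $\zeta^k$ tend to $\zeta^*$. Reduce each block to matrices as in Section 2, and pass to a subsequence along which these matrices converge. In each block with $n_i\ge3$, the limit is a nonzero complementary pair. It is strictly complementary under (S).

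By Lemma 2.1 and Propositions 3.1(a) and 4.1, every term in (3) is eventually nonnegative, and is positive unless its block is complementary. As $\zeta^k$ is not a solution, this contradicts (3).

Outside the range, apply Lemma 5.1 in one block of dimension at least three. Use Proposition 3.1(b) for (a), and Proposition 4.2 for (b). In every other block, add $\frac12\|\zeta_i-e\|^2$ to the objective, where $e=(1,0,\ldots,0)$. □

In particular, let $p$ lie in one of these ranges, and let all solutions in a compact set satisfy the corresponding condition. For a monotone problem, the values of $\Psi_p$ at spurious stationary points in that set are then bounded away from zero.

## 6. Global stationary point conditions

**Theorem 6.1.**

(a) *There is an absolute constant $\delta>0$ such that, for $|p-2|<\delta$, every stationary point of $\Psi_p$ for every monotone SOCCP is a solution.*

(b) *For every $p>1$ outside $[3/2,1+\sqrt3]$, there is a linear program over $\mathcal K^3\times\mathbb R_+^3$, strictly feasible in both the primal and the dual, whose merit function $\Psi_p$ has a spurious stationary point.*

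*Proof.* (a) By (3) and Lemma 2.1, it suffices to show that $I_p>0$ on all noncommuting pairs of $2\times2$ matrices when $p$ is near $2$. Otherwise there is a sequence of such pairs with $p\to2$ and $I_p\le0$. Normalize so that $z=\operatorname{diag}(1,s)$ with $0<s\le1$. We may assume that $s$ converges and that $(x,y)\to(\bar x,\bar y)\ne0$.

By Propositions 3.1(a) and 4.1, the limit is not complementary. Hence $I_2(\bar x,\bar y)>0$. It remains to show that $I_p(x,y)\to I_2(\bar x,\bar y)$. This is clear from (4) if $\lim s>0$.

If $s\to0$, then $\bar x$, $\bar y$ and $\bar\phi=\lim\phi$ are multiples of $E_1$. Thus $u_{11}\to\bar\phi_{11}/2$ and $u_{12}\to0$. The bounds (9) still hold, so $|u_{22}|\lesssim s^{2-p}$. Since $|y_i|\le1$, Lemma 2.2 gives, for $p$ near $2$,
$$\|D_yE_2\|^2\lesssim\sum_i\theta_i|y_i|^{2r}\le Y_{22}^{1/2}\le s^{p/2}.$$
Therefore $u_{22}D_yE_2\to0$, and likewise $u_{22}D_xE_2\to0$. By (4), $a\to(1-\bar x_{11})\bar\phi$ and $b\to(1-\bar y_{11})\bar\phi$. These are the values of $a$ and $b$ at the limit for $p=2$.

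(b) By Proposition 4.2, there is a pair in $\mathbb R^3\times\mathbb R^3$ with $I_p<0$. Append the scalar pairs $(\lambda,\lambda)$, $(-\lambda,-\lambda)$ and $(1,0)$. They add a positive multiple of $\lambda^2$ to $I_p$. Choose $\lambda>0$ so that the enlarged pair $(x,y)$ has $\langle a,b\rangle=0$.

The fourth and fifth coordinates of $a$ have opposite signs, and the sixth is zero. The same is true of $b$. Hence there are $\hat x,\hat y\in\operatorname{int}\mathcal K$ with
$$\langle\hat x-x,a\rangle=\langle\hat y-y,b\rangle=0.$$
The product $(\hat x_6-1)\hat y_6$ can take any real value. So we can also arrange $\langle\hat x-x,\hat y-y\rangle=0$.

Let $L=\operatorname{span}\{b,\hat x-x\}$, and let $P$ be the orthogonal projection onto $L$. Then $a$ and $\hat y-y$ lie in $L^\perp$. The program
$$\min\{\langle y,\xi\rangle:\ \xi\in(x+L)\cap\mathcal K\}$$
has the strictly feasible point $\hat x$ and the strictly feasible dual slack $\hat y$. Its reformulation [8, (57)] is
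$$F(\zeta)=x+P\zeta,\qquad G(\zeta)=y-(\mathrm{Id}-P)\zeta.$$
We have $\Psi_p(0)>0$ and $\nabla\Psi_p(0)=-Pa+(\mathrm{Id}-P)b=0$. □

For $p\le2$, a stronger hypothesis on the problem gives an explicit global result.

**Proposition 6.1.** *Let $1<p\le2$, let $F$ be the identity, and suppose that*
$$\langle h,\nabla G(\zeta)h\rangle>(2^{2/p-1}-1)\,\|h\|\,\|\nabla G(\zeta)h\|\qquad\text{for all }\zeta\text{ and all }h\ne0.$$
*Then every stationary point of $\Psi_p$ is a solution.*

*Proof.* Consider a block with $w\succ0$. By the sector argument for (8), the function $(g[\xi^{1/p},1]/p)^q$ is operator monotone. This is a known property of Stolarsky means [6]. The associated Kubo–Ando mean of left and right multiplication by $X$ is $(D_{|x|}/p)^q$. Such means are superadditive [5], so
$$D_{|x|}^q+D_{|y|}^q\preceq D_z^q.$$
The power $2/q$ is operator monotone and operator concave, and $D_{|x|}^2\succeq D_x^2$. Thus
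$$D_z^2\succeq\lambda^{1-2/q}D_x^2+(1-\lambda)^{1-2/q}D_y^2\qquad(0<\lambda<1).$$
Evaluating at $u$ and optimizing in $\lambda$, we obtain
$$\|\phi-a\|^q+\|\phi-b\|^q\le\|\phi\|^q. \tag{14}$$
For singular $w$, (14) follows from the formula in Section 2.

By (14), $a=b=0$ forces $\phi=0$. If $a$ and $b$ are nonzero, then for some $\lambda\in[0,1]$ the angle between them is at most
$$\arcsin\lambda^{1/q}+\arcsin(1-\lambda)^{1/q}.$$
The first summand has derivative $q^{-1}[\lambda(1-\lambda)k(1/\lambda)]^{-1/2}$, where $k(\xi)=(\xi^{2/q}-1)/(\xi-1)$ is nonincreasing. The sum is therefore largest at $\lambda=1/2$, and
$$\langle a,b\rangle\ge-(2^{2/p-1}-1)\|a\|\|b\|.$$
The Cauchy–Schwarz inequality extends this to products of cones. At a stationary point, $a=-\nabla G(\zeta)b$. The hypothesis then forces $b=0$, hence $a=0$ and $\phi=0$. □

## 7. Conclusions

For monotone SOCCPs, we determined exactly when spurious stationary points of $\Psi_p$ stay away from solutions of two kinds. The range is $1<p\le3$ under strict complementarity, and $3/2\le p\le1+\sqrt3$ under condition (N). We also showed that the global guarantee of the FB function persists on an open interval of exponents, independent of the number and sizes of the cones. The failed runs reported in [8] occur at $p=1.1$, $3.5$ and $4$, all outside the second range, although we do not claim that spurious points caused them.

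It remains open whether the global guarantee holds on all of $[3/2,1+\sqrt3]$. By Section 2, this is a question about the sign of $I_p$ on pairs of $2\times2$ matrices.

## Appendix

**Lemma A.** *Let $p=3/2$. In the notation of Section 4, $(m^*)^2\le C\,sBd^2$ for an absolute constant $C<8$.*

*Proof.* Put $\xi=\frac23(D_yE_2)_{22}$. Then $2sB=2s-2\sqrt s\,\xi\ge s-\xi^2$. Also $s\ge Y_{22}^{2/3}\ge\theta_1|y_1|+\theta_2|y_2|$. By Lemma 2.2,
$$\xi^2+\tfrac89d^2\bar\gamma^2\le\tfrac49\|D_yE_2\|^2=\theta_1^2|y_1|+\theta_2^2|y_2|+\tfrac89\theta_1\theta_2\beta^2.$$
Let $\Delta=y_1-y_2$, and define $H>0$ by $\Delta^2H^2=9(|y_1|+|y_2|)-8\beta^2$. The formulas below show that the right side is positive. Combining the estimates, we get
$$2sB\ge d^2\big(\tfrac89\bar\gamma^2+\tfrac19H^2\big)\ge d^2\big(\tfrac89\bar\gamma+\tfrac19H\big)^2.$$
On the other hand,
$$m^*=d^2\sum_{i=1}^2\theta_i\big(2\gamma_i+\tfrac23y_{3-i}\gamma_0\big).$$
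By homogeneity and the symmetry $y\mapsto-y$, we may compare the coefficients for $y_1=1$ and $y_2\in[-1,1]$. They extend continuously to this compact interval. It therefore suffices to prove, for $i=1,2$,
$$0<2\gamma_i+\tfrac23y_{3-i}\gamma_0<\tfrac{16}9\gamma_i+\tfrac29H. \tag{15}$$
The upper bound is equivalent to $\gamma_i+3y_{3-i}\gamma_0<H$.

*Case 1: $y_2=\eta^2$ with $0\le\eta\le1$.* Direct calculation gives
$$\gamma_1=\frac{1+2\eta}{2(1+\eta)^2},\quad \gamma_2=\frac{2+\eta}{2(1+\eta)^2},\quad \gamma_0=-\frac1{2(1+\eta)^3},\quad H^2=\frac{1+4\eta+\eta^2}{(1+\eta)^4}.$$
Hence $0<-\gamma_0\le\gamma_1\le\gamma_2\le H$ and $\gamma_1<H$. These imply (15).

*Case 2: $y_2=-\eta^2$ with $0\le\eta\le1$.* Now $\Delta=1+\eta^2\in[1,2]$ and $\beta=(1-\eta^3)/\Delta\in[0,1]$. Also
$$\Delta\gamma_1=\tfrac32-\beta,\qquad \gamma_2=\gamma_1-\Delta\gamma_0,\qquad 0\le-\Delta^2\gamma_0=2\beta-\tfrac32(1-\eta)\le\tfrac32(1-\eta).$$
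The lower bound in (15) follows. For the upper bound, $\gamma_2+3\gamma_0\le\gamma_1$ and $\eta(1-\eta)\le\frac14$ give, for both $i$,
$$\Delta(\gamma_i+3y_{3-i}\gamma_0)\le\tfrac32-\beta+\tfrac98\eta.$$
Finally,
$$\big(\tfrac32-\beta+\tfrac98\eta\big)^2\le2\big(\tfrac32-\beta\big)^2+3\eta^2<9-8\beta^2+9\eta^2=\Delta^2H^2,$$
because $10\beta^2-6\beta-\frac92<0$ on $[0,1]$. □
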